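# On the Price of Adaptive Data Collection in Offline Decision-Making

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate of offline reinforcement learning with function classes of finite pseudo-dimension when the data are collected adaptively, as in a replay buffer. Coverage is measured by policy transfer coefficients. For $n$ episodes gathered in $B$ batches, with horizon $H$ and $K$ actions, the effective dimension is the pseudo-dimension multiplied by $\min\{B\log n,\ \log n+H\log K\}$. Our bounds match up to universal constants for large $n$. Adaptivity can therefore cost a factor of the horizon in sample size. With infinitely many actions, it can make learning impossible.

## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from previously logged experience. The log is seldom produced by one fixed policy. A replay buffer records an agent that was still learning, and a deployed system is retrained on the data it has generated. In such cases, the policy used in each episode depends on the outcomes of earlier episodes.

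Existing theory suggests that this dependence is harmless. Martingale arguments recover the i.i.d. rates for linear MDPs (Jin et al., 2021b) and for classes with small sup-norm covers (Nguyen-Tang & Arora, 2023). In contextual bandits, combinatorial dimensions suffice as well (Foster et al., 2018; Krishnamurthy et al., 2019; Jin et al., 2022).

These results leave out MDPs with general classes of finite pseudo-dimension. Examples are decision trees and neural networks with unconstrained weights, which need not have finite sup-norm covers. Nguyen-Tang & Arora (2024) developed an offline theory for such classes under a *fixed* behavior policy. They remarked that the bandit tools do not appear to extend to RL, since adaptivity makes the states themselves dependent across episodes. This leaves a basic question: *does pseudo-dimension still govern offline RL when the data are collected adaptively, and what does adaptivity cost?*

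We answer it using their central idea, the policy transfer coefficient $(\rho,C)$. It controls the *average* error under a target policy by the *squared* error under the data. Our contributions are the following.

- We show that the minimax suboptimality for pseudo-dimension $d$ is of order
$$
H\left(\frac{H^2\,C\,d\,\Psi}{n}\right)^{\frac1{2\rho}},\qquad \Psi:=\min\{B\log n,\ \log n+H\log K\},
$$
once $n$ exceeds a polynomial threshold and this quantity is at most one.
- We show that the factor $H\log K$ is necessary even if the learner knows the algorithm that produced the log. In contextual bandits, the corresponding factor $\log K$ is necessary under ordinary single-policy concentrability.
- We exhibit a class of pseudo-dimension at most four that is learnable from i.i.d. logs and unlearnable from adaptive logs with the same coverage.
- We prove a uniform Freedman inequality for Bellman-like losses that needs no sup-norm cover. It also gives $\sqrt n$ online regret for such classes under coverability.

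Section 2 sets up the problem and Section 3 defines coverage. Sections 4 and 5 give the lower and upper bounds. Section 6 treats online RL, and Section 7 discusses what remains open. All proofs are in the appendices.

## 2 Background and Problem Formulation

### 2.1 Markov decision processes

An MDP has states $\mathcal X$, actions $\mathcal A$ with $|\mathcal A|=K\in\{2,3,\dots,\infty\}$, horizon $H$, a fixed initial state $x_1$, and rewards in $[0,1]$. A Markov policy $\pi$ has value $V^\pi$ and action-value functions $Q_h^\pi$. We write $d_h^\pi$ for the law of $(x_h,a_h)$ under $\pi$, and $V^*$ for the optimal value. The Bellman backup is
$$
(T_hv)(x,a)=\mathbb E[r_h+v(x_{h+1})\mid x_h=x,\ a_h=a].
$$
A contextual bandit is the case $H=2$ in which the first step only draws the context.

### 2.2 Adaptively collected data

Before episode $t\in[n]$, a *logger* chooses a Markov policy $\mu_t$, using the previous episodes and private randomness. A *batch* is a maximal run of episodes with the same policy. We assume there are at most $B$ batches. Thus $B=1$ means a single behavior policy, and $B=n$ imposes no restriction.

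The learner sees the trajectories and the policies $\mu_1,\dots,\mu_n$. The logger is part of the problem instance. A family of instances has a *public logger* if all its members use the same logger and the learner knows it.

### 2.3 Function approximation

The learner is given a class $\Pi$ of Markov policies and classes $\mathcal F_h\subseteq[0,H-h+1]^{\mathcal X\times\mathcal A}$, with $\mathcal F_{H+1}=\{0\}$. Put $f(x,\pi_h)=\mathbb E_{a\sim\pi_h(\cdot|x)}f(x,a)$ and
$$
\mathcal V_h=\{f(\cdot,\pi_h):f\in\mathcal F_h,\ \pi\in\Pi\}.
$$

**Assumption 2.1 (Bellman completeness).** $T_hv\in\mathcal F_h$ for all $h$ and all $v\in\mathcal V_{h+1}$.

By backward induction, this gives $Q_h^\pi\in\mathcal F_h$ for every $\pi\in\Pi$.

The pseudo-dimension $\mathrm{Pdim}$ of a class is the VC dimension of the indicators $(z,y)\mapsto\mathbf 1\{f(z)>y\}$.

**Assumption 2.2.** $\mathrm{Pdim}(\mathcal F_h)\le d$ and $\mathrm{Pdim}(\mathcal V_h)\le d$ for all $h$, where $d\ge1$.

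As in Nguyen-Tang & Arora (2024), policies enter only through $\mathcal V_h$. We assume the bound on $\mathcal V_h$ directly, because it does not follow from the bound on $\mathcal F_h$. For example, if $\Pi$ is unrestricted, one function with $f(\cdot,1)=1$ and $f(\cdot,2)=0$ generates every $[0,1]$-valued function.

**Notation.** The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants. Logarithms are natural. We set $\mathbb E_{\bar\mu}=\frac1n\sum_t\mathbb E_{\mu_t}$ and $d_h^{\bar\mu}=\frac1n\sum_td_h^{\mu_t}$, both of which are random. We assume that spaces are standard Borel, that suprema are measurable, and that the maxima in the algorithms are attained.

## 3 Adaptive Logs as a Source for Transfer

**Definition 3.1** (Nguyen-Tang & Arora, 2024, applied to $\bar\mu$). A pair $(\rho,C)$ with $\rho>0$ is a *policy transfer coefficient* of $\pi$ if, for all $h$ and all $f,f'\in\mathcal F_h$,
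$$
\big|\mathbb E_\pi[(f-f')(x_h,a_h)]\big|^{2\rho}\le C\,\mathbb E_{\bar\mu}\big[(f-f')^2(x_h,a_h)\big].\tag{1}
$$

If $\pi$ has concentrability $C$, meaning $d_h^\pi\le C\,d_h^{\bar\mu}$ for all $h$, then (1) holds with $\rho=1$.

**Remark 3.2.** Our sharp lower bound relies on the first moment on the left of (1). An error multiplied by a fair sign contributes fully to the right side and cancels on the left. We use this to build hard MDPs in which *every* policy satisfies (1), wherever the logger chooses to explore.

Let $\mathcal M(\rho,C,d,B)$ be the set of instances with at most $B$ batches that satisfy Assumptions 2.1 and 2.2 and in which, almost surely, some optimal policy belongs to $\Pi$ and satisfies (1). For fixed $H$ and $K$, define
$$
\mathfrak R_n=\inf_{\hat\pi}\ \sup_{\mathcal M(\rho,C,d,B)}\mathbb E\big[V^*-V^{\hat\pi}\big].
$$

### 3.1 Relations with earlier work

**Compared with offline guarantees.** The adaptive-data bounds of Nguyen-Tang & Arora (2023) use sup-norm covers, which can be infinite under Assumption 2.2. The inequality of Krishnamurthy et al. (2019) uses pseudo-dimension, but it needs i.i.d. contexts and a single regression target. For a fixed behavior policy, Nguyen-Tang & Arora (2024) give the lower bound $(H^2Cd/n)^{1/(2\rho)}$ and state an upper bound with an additional factor $H$.

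**Compared with adversarial laws of large numbers.** Uniform convergence can fail for VC classes under adaptive sampling (Rakhlin et al., 2015; Ben-Eliezer & Yogev, 2020; Alon et al., 2021). This obstructs one method of analysis, whereas our lower bounds apply to every learner. Information-theoretic costs of adaptivity are known for estimating linear functionals in regression (Khamaru et al., 2021; Lattimore, 2023).

**Compared with smoothed online learning.** Our concentration proof uses the coupling of Haghtalab et al. (2021), which Block et al. (2024) applied to least squares. A horizon factor also arises in the VC analysis of trajectory trees by Kearns et al. (1999). Our upper bound adapts this line of reasoning to Bellman losses. Our lower bounds show that the resulting price is exact.

## 4 Lower Bounds

**Theorem 4.1.** Let $H\ge19$, $d\ge4$, $C\ge1$, $\rho\ge1$ and $n\ge2$.

(i) For every $B$, if $n\ge(Hd\Psi^2)^2$, then
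$$
\mathfrak R_n\gtrsim\min\left\{1,\ H\Big(\frac{H^2Cd\,\Psi}{n}\Big)^{\frac1{2\rho}}\right\}.
$$

(ii) If $B=n$ and $K<\infty$, then with no further condition on $n$, and already for a family with a public logger,
$$
\mathfrak R_n\gtrsim\min\left\{1,\ H\Big(\frac{H^3Cd\log K}{n}\Big)^{\frac1{2\rho}}\right\}.
$$

In both hard families, $\Pi$ is the set of all Markov policies, and each of them satisfies (1).

The proof makes the best action depend on whether a certain signal is present. The signal is well separated from zero in squared norm, so a fixed behavior policy would soon expose it. An adaptive logger can choose its queries so that pure noise looks like a signal being progressively located. It can keep this up for a time proportional to the logarithm of the number of available queries, and sequences of actions supply $K^{\Omega(H)}$ queries.

For $B=1$, part (i) improves the lower bound of Nguyen-Tang & Arora (2024) by a factor of at least $H$, within their problem class. Hence variance-aware algorithms cannot remove the extra factor $H$ from their upper bound.

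The cost of adaptivity persists under density-ratio coverage.

**Theorem 4.2.** Let $576\le K<\infty$, $d\ge4$ and $C\ge4$. There is a family of contextual bandits with a public logger, satisfying Assumptions 2.1 and 2.2, such that some optimal policy always has concentrability $C$ and
$$
\inf_{\hat\pi}\ \sup\ \mathbb E\big[V^*-V^{\hat\pi}\big]\gtrsim\min\left\{1,\sqrt{\frac{Cd\log K}{n}}\right\}.
$$
If $C\ge256\log^2K$, the same bound holds for a family in which the covered optimal policy does not depend on the data. The logger of this second family is not public.

**Corollary 4.3.** There is a fixed reward class on countably many actions, of pseudo-dimension at most $4$, with the following property. For every $n$ there is a public logger that always covers an optimal policy with concentrability $4$, and against which every learner has worst-case expected suboptimality at least $1/8$.

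## 5 Upper Bounds

We use Bellman-consistent pessimism (Xie et al., 2021), with a radius calibrated to adaptive data. Define
$$
\mathcal L_h(f,v)=\sum_{t=1}^n\big(f(x_h^t,a_h^t)-r_h^t-v(x_{h+1}^t)\big)^2.
$$

**Algorithm 1 (Pessimism with adaptive logs).** The input is the log and a radius $\beta$.

1. For each $\pi\in\Pi$, let $\mathcal F(\pi)$ contain those $f\in\prod_h\mathcal F_h$ for which, at every $h$ and with $v=f_{h+1}(\cdot,\pi_{h+1})$,
$$
\mathcal L_h(f_h,v)\le\inf_{g\in\mathcal F_h}\mathcal L_h(g,v)+\beta.
$$
2. Output a maximizer $\hat\pi\in\Pi$ of $\underline V(\pi)=\inf_{f\in\mathcal F(\pi)}f_1(x_1,\pi_1)$.

Call $\Gamma\in[1,\infty]$ a *domination constant* if there are non-random distributions $\nu_h$ such that $d_h^{\mu_t}\le\Gamma\nu_h$ almost surely for all $t$ and $h$. The learner need not know the $\nu_h$. Comparison with the uniform policy shows that $\Gamma=K^H$ is always valid.

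**Theorem 5.1.** Suppose Assumptions 2.1 and 2.2 hold, and let $\delta\in(0,1)$. For a sufficiently large universal constant $c_0$, set
$$
\beta=c_0H^2d\,\min\big\{B\log(2nH/\delta),\ \log(2nH\Gamma/\delta)\big\}.
$$
With probability at least $1-\delta$, simultaneously for every $\pi\in\Pi$ and every policy transfer coefficient $(\rho,C)$ of $\pi$,
$$
V^\pi-V^{\hat\pi}\le H\Big(\frac{3C\beta}{n}\Big)^{\frac1{2\rho}}.
$$

**Corollary 5.2 (Minimax rate).** Under the conditions of Theorem 4.1(i),
$$
\mathfrak R_n\asymp H\Big(\frac{H^2Cd\,\Psi}{n}\Big)^{\frac1{2\rho}}
$$
whenever the right side is at most one.

**Remark 5.3 (No knowledge of coverage).** The algorithm uses neither $\rho$ nor $C$. The comparator, its coefficients and the batch boundaries may all depend on the data.

**Remark 5.4 (Full concentrability removes the price).** Suppose that, with positive probability, *all* Markov policies have concentrability $C$. Take one such realization of $d_h^{\bar\mu}$ as $\nu_h$. Then $\Gamma=C$ is valid, so the effective dimension is $d\log(2nHC/\delta)$, even with infinitely many actions. Theorem 4.2 shows that single-policy concentrability gives no such protection.

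**Example 5.5 (Reward models for sequences).** Responses of length $m$ over an alphabet of size $A$ form a contextual bandit with $K=A^m$ actions. With concentrability $C$, a fixed generator permits suboptimality $O(\sqrt{Cd\log n/n})$. An adaptively updated generator can force suboptimality of order $\min\{1,\sqrt{Cd\,m\log A/n}\}$.

## 6 Online Decision-Making under Coverability

An online learner is itself an adaptive logger. An MDP has *coverability* at most $\Gamma$ if there are distributions $\nu_h$ with $d_h^\pi\le\Gamma\nu_h$ for every Markov policy $\pi$. Xie et al. (2023) analyzed GOLF (Jin et al., 2021a) under this condition for finite classes.

Before each episode, GOLF forms the set in step 1 of Algorithm 1 from the past data, using $v=\max_af_{h+1}(\cdot,a)$. It selects the member with the largest initial value and acts greedily with respect to it.

**Theorem 6.1.** Suppose Assumptions 2.1 and 2.2 hold with $\mathcal V_h=\{\max_af(\cdot,a):f\in\mathcal F_h\}$, and the coverability is at most $\Gamma$. Run GOLF with $\beta=c_1H^2d\log(2nH\Gamma/\delta)$, for a sufficiently large universal constant $c_1$. With probability at least $1-\delta$,
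$$
\sum_{t=1}^n(V^*-V^{\mu_t})\lesssim H^2\sqrt{\Gamma\,d\,n\,\log(2nH\Gamma/\delta)\,\log(2n)}.
$$

The bound involves neither the number of actions nor a sup-norm covering number.

## 7 Discussion

Pseudo-dimension and coverage alone do not determine the difficulty of learning from an adaptive log. One must also account for how often the logger changes its policy and how many action sequences it can choose from. The factor $\Psi$ captures both exactly.

Three questions remain.

- Our lower bound for general $B$ has a polynomial sample-size threshold and uses an instance-dependent logger. Does it hold for public loggers?
- The horizon dependence is sharp for policy transfer coefficients with $\rho\ge1$. What is it for general MDPs under concentrability?
- Algorithm 1 is not computationally efficient. Can a regression oracle attain the same rate?

## Appendix A. Uniform Freedman's Inequality

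Following Nguyen-Tang & Arora (2024), we localize around a net and use the non-negativity of the residuals. Non-negativity lets us bound a sum over adaptive data by a sum over a larger i.i.d. sample.

We use one external result (Haussler, 1995). A $[0,1]$-valued class of pseudo-dimension at most $d$ has, for every distribution $R$ and every $\eta\in(0,1]$, an $\eta$-net in $L_1(R)$ of size at most $e(d+1)(2e/\eta)^d\le(30/\eta)^d$.

### A.1 The generic case

**Lemma A.1.** Let $\zeta_1,\dots,\zeta_J$ be i.i.d. with law $Q$. Suppose a $[0,1]$-valued class has a $\frac1{2J}$-net of size at most $N$ in every $L_1(R)$. Then, with probability at least $1-2Ne^{-y^2/2}$, every member $g$ satisfies
$$
\sum_jg(\zeta_j)\le4J\,Qg+2(y+2)^2.
$$

*Proof.* Write $S_g$ for the sum, and $S_g'$ for the sum over an independent copy of the sample. If the conclusion fails for $g$, then $\sqrt{S_g}>\sqrt{2JQg}+y+2$. By Markov's inequality, $S'_g\le2JQg$ with probability at least $1/2$. The failure probability is therefore at most
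$$
2\Pr\Big(\exists g:\ \sqrt{S_g}-\sqrt{S_g'}>y+2\Big).
$$

Condition on the unordered pairs $\{\zeta_j,\zeta_j'\}$ and take a net for the empirical distribution of these $2J$ points. Passing to the net changes each sum, and hence each square root, by at most one. So on the event above, some net element satisfies $S_g-S_g'>y\sqrt{S_g+S_g'}$.

We have $\sum_j(g(\zeta_j)-g(\zeta_j'))^2\le S_g+S_g'$. Hoeffding's inequality for the random orderings of the pairs thus bounds the probability by $e^{-y^2/2}$ for each net element. ∎

**Proposition A.2.** Let $\xi_1,\dots,\xi_n$ be an adapted process whose conditional laws satisfy $Q_t\le\Gamma Q$, for a fixed distribution $Q$ and some $\Gamma<\infty$. Let $\Phi$ be a class of $[-1,1]$-valued functions such that:

- for every distribution $R$ and $\eta\in(0,1]$, it contains an $\eta$-net in $L_1(R)$ of size at most $(480/\eta)^p$, where $p\ge1$;
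- $Q_t\phi^2\le4Q_t\phi$ for all $t$ and all $\phi\in\Phi$.

Then, for a universal constant $c$, with probability at least $1-\delta$,
$$
\forall\phi\in\Phi:\qquad\sum_tQ_t\phi\le2\sum_t\phi(\xi_t)+c\,p\log(2n\Gamma/\delta).
$$

*Proof.* Put $k=\lceil\Gamma\log(3n/\delta)\rceil$ and $J=nk$. Then $J\ge n\Gamma$ and $\log J\lesssim\log(2n\Gamma/\delta)$. Fix a $\frac1J$-net $\Phi_0\subseteq\Phi$ in $L_1(Q)$, and let $\phi_0$ be the net point assigned to $\phi$. Domination gives
$$
\sum_tQ_t|\phi-\phi_0|\le n\Gamma/J\le1.\tag{2}
$$

*The net.* Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we have $Q_te^{-\phi_0/8}\le e^{-Q_t\phi_0/16}$. Apply Markov's inequality to the associated supermartingale and take a union bound. With probability at least $1-\delta/3$, every $\phi_0\in\Phi_0$ satisfies
$$
\sum_tQ_t\phi_0\le2\sum_t\phi_0(\xi_t)+16\log(3|\Phi_0|/\delta).\tag{3}
$$

*The coupling.* Generate round $t$ as follows. Draw $k$ fresh candidates from $Q$, and accept each candidate $\zeta$ with probability $\Gamma^{-1}\frac{dQ_t}{dQ}(\zeta)$. Let $\xi_t$ be the first accepted candidate, or a fresh draw from $Q_t$ if there is none. Draw the remaining variables of the round from their conditional law given $\xi_t$ and the past.

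This preserves the law of the process, and the $J$ candidates are i.i.d. Every $\xi_t$ is one of its round's candidates, except with probability $ne^{-k/\Gamma}\le\delta/3$.

*The residuals.* The class $\{|\phi-\phi'|/2:\phi,\phi'\in\Phi\}$ has $\frac1{2J}$-nets of size at most $(960J)^{2p}$. Apply Lemma A.1 to the candidates, with failure probability $\delta/3$. Since $JQ|\phi-\phi_0|\le1$, we obtain, for all $\phi$,
$$
\sum_t|\phi-\phi_0|(\xi_t)\le\sum_{j\le J}|\phi-\phi_0|(\zeta_j)\lesssim p\log(2n\Gamma/\delta).\tag{4}
$$
Combining (2), (3) and (4) proves the claim. ∎

### A.2 Bellman-like losses

**Proposition A.3.** In the setting of Theorem 5.1, with probability at least $1-\delta$, for all $h$, $f\in\mathcal F_h$ and $v\in\mathcal V_{h+1}$,
$$
n\,\mathbb E_{\bar\mu}\big[(f-T_hv)^2\big]\le2\big(\mathcal L_h(f,v)-\mathcal L_h(T_hv,v)\big)+\beta.\tag{5}
$$

*Proof.* Fix $h$ and let $\xi_t=(x_h^t,a_h^t,r_h^t,x_{h+1}^t)$. We condition on everything up to and including the choice of $\mu_t$. With $y=r+v(x')\in[0,H]$, set
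$$
\phi_{f,v}=H^{-2}\big[(f-y)^2-(T_hv-y)^2\big]=H^{-2}(f-T_hv)(f+T_hv-2y).
$$
Then $|\phi_{f,v}|\le1$ and $Q_t\phi_{f,v}=H^{-2}\mathbb E_{\mu_t}(f-T_hv)^2$. The factored form gives $Q_t\phi_{f,v}^2\le4Q_t\phi_{f,v}$.

The function $\phi_{f,v}$ is Lipschitz in $f/H$, $T_hv/H$ and $v/H$, with constants at most $2$, $2$ and $4$. Since $T_hv\in\mathcal F_h$, Haussler's bound gives $\eta$-covers of size $(240/\eta)^{3d}$. Halving the scale gives nets inside the class of size $(480/\eta)^{3d}$.

*The bound in terms of $\Gamma$.* Let $Q$ draw $(x,a)$ from $\nu_h$ and then $(r,x')$ from the MDP. Then $Q_t\le\Gamma Q$. Apply Proposition A.2 with failure probability $\delta/H$.

*The bound in terms of $B$.* Fix $t_0\le t_1$ and consider the sequence on $[t_0,t_1]$ that equals $\xi_t$ until the logger first changes its policy after $t_0$, and uses fresh draws from $Q_{t_0}$ from then on. Each term has conditional law $Q_{t_0}$. So Proposition A.2 applies conditionally on the past at $t_0$, with $\Gamma=1$.

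Take a union bound over the at most $n^2H$ triples $(t_0,t_1,h)$. On an actual batch, this sequence coincides with the data. Summing over the at most $B$ batches gives (5). ∎

## Appendix B. Proofs of Section 4

### B.1 Masking a signal

A *probe* has a finite address set $\mathcal U$, a number $M$ of slots, and a signal $\gamma:\mathcal U\times[M]\to\{-1,0,1\}$. It runs for $n$ rounds with parameters $q,\epsilon\in(0,1]$.

In each round, an addressing rule announces an address $u$, based on the probe's past. The probe is then visited with probability $q$, independently of everything so far. A visit records a uniform slot $j\in[M]$ and an outcome $z\in\{\pm1\}$ with mean $\epsilon\gamma(u,j)$. The *transcript* lists all addresses, visits and records.

**Definition B.1.** An *$(M,b,\tau)$-mask* consists of a finite class $\mathcal G$ of signals and, for each $\epsilon$ and each $\gamma\in\mathcal G\cup\{0\}$, an addressing rule. It must satisfy three conditions.

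1. $\mathrm{Pdim}(\mathcal G)\le1$, and each $g\in\mathcal G$ has exactly one nonzero slot at each address.
2. Addresses change only between the blocks of a fixed partition of $[n]$ into $b$ intervals.
3. If $nq\epsilon^2/M\le\tau$, then the *live* transcript ($\gamma$ uniform on $\mathcal G$) and the *dead* transcript ($\gamma=0$) are within total variation $1/4$.

By Pinsker's inequality, condition 3 holds if the KL divergence is at most $1/8$. We use $\mathrm{KL}\le\chi^2$ below.

The first mask uses the probabilistic bisection rule of Horstein (1963).

**Lemma B.2.** For $N\ge64$ there is a $(1,n,\frac12\log N)$-mask with $N$ addresses whose addressing rule does not depend on $\gamma$.

*Proof.* Let $\mathcal U=[N]$. For $\theta\in[N]$, set $g_\theta(u)=1$ if $\theta\le u$, and $g_\theta(u)=-1$ otherwise. Conditions 1 and 2 are immediate. After $k$ visits, define
$$
W_k(\theta)=\prod_{i\le k}\big(1+\epsilon z_ig_\theta(u_i)\big),\qquad S_k(u)=\sum_\theta W_k(\theta)g_\theta(u).
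$$

The rule announces the smallest $u\in[N]$ that minimizes $|S_k(u)|$. As $u$ runs from $0$ to $N$, the sum $S_k(u)$ rises from $-\sum_\theta W_k(\theta)$ to $\sum_\theta W_k(\theta)$ in steps of size $2W_k(u)$. Since $|S_k(0)|=|S_k(N)|$, the minimum over $[N]$ is at most $\max_\theta W_k(\theta)$.

Condition on the visits, and let $m$ be their number. Under the dead law the outcomes are independent fair signs, and the live law has density $\bar W_m=\frac1N\sum_\theta W_m(\theta)$. The martingale $\bar W_k$ has increments $\epsilon z_{k+1}S_k(u_{k+1})/N$. Also $\mathbb EW_k(\theta)^2=(1+\epsilon^2)^k$. Hence
$$
\chi^2=\mathbb E(\bar W_m-1)^2\le\sum_{k<m}\frac{\epsilon^2}{N^2}\sum_\theta\mathbb EW_k(\theta)^2=\frac{(1+\epsilon^2)^m-1}{N}.
$$
Averaging over $m\sim\mathrm{Bin}(n,q)$ gives $\mathrm{KL}\le e^{nq\epsilon^2}/N\le N^{-1/2}\le1/8$. ∎

The second mask needs few batches. Its dead rule is a likelihood encoder in the sense of Song et al. (2016).

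**Lemma B.3.** For $b\le n$ and $M\ge64b^2$, there is an $(M,b,\frac14b\log M)$-mask with at most $2M^{b-1}$ addresses. For each $\gamma\ne0$, its sequence of addresses is non-random.

*Proof.* The addresses are the strings over $[M]$ of length less than $b$. For $\theta\in[M]^b$, let $\mathrm{next}_\theta(u)=\theta_{|u|+1}$ if $u$ is a prefix of $\theta$, and let $\mathrm{next}_\theta(u)=1$ otherwise. Define
$$
g_\theta(u,j)=\mathbf 1\{j=\mathrm{next}_\theta(u)\}.
$$

We check that no two distinct points $(u,j)$ and $(u',j')$ are shattered. If $u=u'$, the values cannot both be one. Otherwise assume $|u|\le|u'|$. If $g_\theta(u',j')\ne\mathbf 1\{j'=1\}$, then $u'$ is a prefix of $\theta$, and this determines $\mathrm{next}_\theta(u)$. So $\mathrm{Pdim}(\mathcal G)\le1$.

Split $[n]$ into $b$ blocks, each of length at most $2n/b$. In block $k$, both rules announce $(\theta_1,\dots,\theta_{k-1})$. The live rule uses the true $\theta$. The dead rule makes up $\theta$ as it goes. At the end of block $k$, it draws $\theta_k$ from the posterior that the block's records would induce under the live model, choosing arbitrarily if this posterior is undefined.

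Condition on the visits. Under both laws, the pairs consisting of $\theta_k$ and the records of block $k$ are independent across $k$, and they determine the transcript. The conditional law of $\theta_k$ given the records is the same under both laws. So only the records contribute to the KL divergence.

In a block with $m$ visits, the live-to-dead density of the records is
$$
\frac1M\sum_{a\in[M]}\ \prod_{i\le m}\big(1+\epsilon z_i\mathbf 1\{j_i=a\}\big).
$$
Under the dead law, the products for $a\ne a'$ have inner product $1$. Each product has second moment $(1+\epsilon^2/M)^m$. Thus $\chi^2\le(1+\epsilon^2/M)^m/M$. Averaging over the visits and summing over the blocks gives
$$
\mathrm{KL}\le\frac bM\exp\Big(\frac{2nq\epsilon^2}{bM}\Big)\le\frac b{\sqrt M}\le\frac18.\qquad∎
$$

**Signed probes.** In the constructions below, a visit draws a fair sign $s$ and produces $y\in\{\pm1\}$ with mean $\epsilon s\gamma(u,j)$. Then $z=sy$ has mean $\epsilon\gamma(u,j)$ and is independent of $s$, so the signs carry no further information.

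We also use the following facts about pseudo-dimension. It is not increased by repeating points or by applying an affine map at each point. Adding one function increases it by at most one. Therefore
$$
\mathrm{Pdim}\big\{(u,j,s)\mapsto s\gamma(u,j):\gamma\in\mathcal G\cup\{0\}\big\}\le2.\tag{6}
$$
Finally, pseudo-dimension is subadditive over any partition of the domain.

### B.2 Proof of Theorem 4.1

Put $L=\lfloor(H-1)/3\rfloor\ge\max\{6,H/4\}$ and $D=\lfloor d/4\rfloor\ge d/8$. Take an $(M,b,\tau)$-mask with $b\le B$ and at most $K^L$ addresses, such that
$$
M=1\qquad\text{or}\qquad n\ge2MLD\tau.\tag{7}
$$
Fix a surjection from $\mathcal A^L$ onto its addresses. Define
$$
2\Delta=\min\left\{\frac1L,\ \Big(\frac{CL^2D\tau}{2n}\Big)^{\frac1{2\rho}}\right\},\qquad\epsilon^2=\frac{4M(2\Delta)^{2\rho}}{CL},\qquad q=\frac1{2DL}.
$$
Then $nq\epsilon^2/M\le\tau$. Moreover $\epsilon^2\le\min\{4M/L^3,\ 2MLD\tau/n\}\le1$ by (7).

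**Construction of hard instances.** An instance is indexed by signals $\gamma_{i\ell}\in\mathcal G\cup\{0\}$, for $i\in[D]$ and $\ell\in[L]$. Write $h_\ell=L+1+\ell$.

Whatever the first action, the process moves to each decision state $\mathsf d_i$ with probability $1/(2D)$, and to each lane $(i,\ell)$ with probability $q$.

- **Decision states** are absorbing. At step $h_\ell$, the reward at $\mathsf d_i$ is $r_{\gamma_{i\ell}}(a)$, where $r_\gamma(1)=2\Delta\mathbf 1\{\gamma\ne0\}$ and $r_\gamma(a)=\Delta$ for $a\ne1$.
- **In lane $(i,\ell)$**, the state records the actions of steps $2,\dots,L+1$, which specify an address $u$. The process then waits until step $h_\ell$. On entering that step, the state acquires a uniform slot $j$ and a fair sign $s$. Every action then leads to $\oplus$ with probability $\frac12(1+\epsilon s\gamma_{i\ell}(u,j))$, and otherwise to $\ominus$.
- **The states $\oplus$ and $\ominus$** are absorbing. State $\oplus$ pays one in each of the last $L$ steps, all of which come after $h_L$.

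All other rewards are zero. The logger plays action $2$ outside the address steps of the lanes. In each lane, it spells out the address announced by a separate copy of the mask's rule. Its policies are Markov, and it uses at most $b$ batches.

**The function class.** Let $\mathcal F_1$ consist of the constants in $[L/4,\ L/4+\Delta L]$. For $h\ge2$, a member of $\mathcal F_h$ is specified by signals $\gamma_i\in\mathcal G\cup\{0\}$ and offsets $w_i\in[0,\ 2\Delta\,|\{\ell:h_\ell>h\}|]$, for $i\in[D]$. On the states that can occur at step $h$, it takes the following values.

| State | Value |
|---|---|
| $\mathsf d_i$ | $w_i+r_{\gamma_i}(a)$ if $h\in\{h_1,\dots,h_L\}$, and $w_i$ otherwise |
| lane $(i,\ell)$ with $h<h_\ell$ | $L/2$ |
| lane $(i,\ell)$ with $h=h_\ell$ | $\frac L2(1+\epsilon s\gamma_i(u,j))$ |
| $\oplus$ | $\min\{L,H-h+1\}$ |
| $\ominus$ | $0$ |

It is zero on all other states. This class is the same for all instances and takes values in $[0,H-h+1]$.

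**Verification of the assumptions.** Let $\Pi$ be the set of all Markov policies, and let $v\in\mathcal V_{h+1}$. For $h\ge2$, the backup $T_hv$ has the tabulated form, with $w_i=v(\mathsf d_i)$ and, if $h=h_\ell$, with $\gamma_i=\gamma_{i\ell}$. In particular, the fair sign makes the backup equal to $L/2$ in lane $(i,\ell)$ at step $h_\ell-1$. For $h=1$, the backup is $L/4+\frac1{2D}\sum_iv(\mathsf d_i)\in\mathcal F_1$. So Assumption 2.1 holds.

At any step, each $i$ contributes at most two to the pseudo-dimension through $\mathsf d_i$, since only two actions are distinguishable there. It contributes at most two more through one lane, by (6). The same count applies to $\mathcal V_h$. As $4D\le d$, Assumption 2.2 holds.

**Verification of transfer.** At $h=1$, differences are constants of magnitude at most one, so (1) holds.

For $h\ge2$, take $f,f'\in\mathcal F_h$. Let $I_i=1$ if $h\in\{h_1,\dots,h_L\}$ and exactly one of $\gamma_i,\gamma_i'$ is zero. Otherwise let $I_i=0$. Under any policy $\pi$, the lanes contribute zero to $\mathbb E_\pi[f-f']$, because the sign is fair. Therefore
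$$
|\mathbb E_\pi[f-f']|\le\frac1{2D}\sum_i\big(|w_i-w_i'|+2\Delta I_i\big).
$$
The right side is an average of $2D$ numbers, and $|w_i-w_i'|\le2\Delta L\le1$. Jensen's inequality gives
$$
|\mathbb E_\pi[f-f']|^{2\rho}\le\frac1{2D}\sum_i\Big((w_i-w_i')^2+(2\Delta)^{2\rho}I_i\Big).
$$

A nonzero signal has a nonzero slot at every address. So for every $t$,
$$
\mathbb E_{\mu_t}(f-f')^2\ge\frac1{2D}\sum_i\Big((w_i-w_i')^2+\frac{L\epsilon^2}{4M}I_i\Big).
$$
Since $C\ge1$ and $CL\epsilon^2/(4M)=(2\Delta)^{2\rho}$, inequality (1) follows.

**Reduction to testing.** Draw the $\gamma_{i\ell}$ independently, each being zero with probability $1/2$ and otherwise uniform on $\mathcal G$.

The observations at decision states are constant. Given the assignment of episodes to lanes, the lane transcripts are independent, and each depends only on its own signal. By condition 3 of Definition B.1, every test of whether $\gamma_{i\ell}=0$ errs with probability at least $3/8$. This holds even given the policies $\mu_t$, which are functions of the transcripts.

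Every policy earns $L/2$ in expectation in each lane. A wrong choice at $\mathsf d_i$ in step $h_\ell$ loses $\Delta$. Hence
$$
\mathfrak R_n\ge\frac1{2D}\cdot DL\cdot\frac{3\Delta}8=\frac3{32}\min\left\{1,\ L\Big(\frac{CL^2D\tau}{2n}\Big)^{\frac1{2\rho}}\right\}.\tag{8}
$$

**Choice of mask.** For part (ii), use Lemma B.2 with $N=K^L\ge64$. Then $M=1$, $\tau\gtrsim H\log K$, and the logger is public.

For part (i), use Lemma B.3 with
$$
M=\lfloor\sqrt n\rfloor,\qquad b=\min\left\{B,\ 1+\Big\lfloor\frac{\log(K^L/2)}{\log M}\Big\rfloor\right\}.
$$
There are at most $2M^{b-1}\le K^L$ addresses. The condition on $n$ forces $n>1000$, so $\log M\ge\max\{1,\frac13\log n\}$. It follows that $b\le b\log M\le\Psi$. Using $1+\lfloor x\rfloor\ge(1+x)/2$ for $x\ge0$, we also get $\tau=\frac14b\log M\gtrsim\Psi$.

Finally, $\sqrt n\ge Hd\Psi^2\ge64b^2$ gives $M\ge64b^2$ and $b\le n$. It also gives $2MLD\tau\le\sqrt n\,Hd\Psi\le n$, which is (7). Substituting each mask into (8) proves the theorem. ∎

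### B.3 Proofs of Theorem 4.2 and Corollary 4.3

Take an $(M,b,\tau)$-mask with $N$ addresses, where $4NM+1\le K$ and $4M\le C$. Put
$$
D=\lfloor d/4\rfloor,\qquad p=\frac{4M}C,\qquad\epsilon^2=\min\Big\{1,\frac{CD\tau}{2n}\Big\}.
$$

**Construction of hard instances.** The context $i$ is uniform on $[D]$. Each context has two probes, indexed by $\alpha\in\{0,1\}$. Probe $\sigma_i$ is live, with signal $g_i\in\mathcal G$, and the other is dead. The action $(\alpha,u,j,s)$ gives a Bernoulli reward with mean
$$
\tfrac12+\tfrac\epsilon2\,s\,\mathbf 1\{\alpha=\sigma_i\}\,g_i(u,j).
$$
All remaining actions have Bernoulli rewards with mean $1/2$. Call one of them $a_0$.

The logger plays $a_0$ at the first step. At context $i$, it plays $a_0$ with probability $1-p$. Otherwise it draws $\alpha$, $j$ and $s$ uniformly and uses the address announced for that probe. Each probe is visited with probability $q=p/(2D)$, so $nq\epsilon^2/M\le\tau$.

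**Verification.** Let $\mathcal F_2$ contain all these mean functions, let $\mathcal F_1$ contain the constants in $[0,1]$, and let $\Pi$ be unrestricted. Completeness is immediate. By (6), $\mathrm{Pdim}(\mathcal F_2)\le4D$. Also $\mathrm{Pdim}(\mathcal V_2)\le D$, since there are $D$ contexts.

Define a policy that plays $a_0$ at the first step and acts as follows at context $i$. It draws $t$ uniformly from $[n]$ and takes the address $u$ announced for probe $\sigma_i$ in round $t$. It then plays $(\sigma_i,u,j,s)$, where $j$ is the nonzero slot of $g_i$ at $u$ and $s=g_i(u,j)$. This policy has the optimal value $(1+\epsilon)/2$, and its concentrability is at most $4M/p=C$.

**Reduction to testing.** Draw all $\sigma_i$ and $g_i$ independently and uniformly. Flipping $\sigma_i$ changes the status of two probes, so it moves the law of the log by at most $1/2$ in total variation. Any learner thus puts expected mass at most $3/4$ on the live probe. Its expected suboptimality is at least $\epsilon/8$.

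**Choice of mask.** Lemma B.2 with $N=\lfloor(K-1)/4\rfloor$ gives $\tau\gtrsim\log K$ and a public logger. This proves the first claim.

For the second claim, let $b_0\ge1$ be the largest integer with $9(8b_0)^{2b_0}\le K$. Use Lemma B.3 with $b=\min\{b_0,n\}$ and $M=64b^2$. Then $4NM+1\le9M^b\le K$ and $4M\le256\log^2K\le C$.

If $b=b_0$, maximality gives $\tau=\frac12b\log(8b)\gtrsim\log K$. If $b=n$, then $\tau\ge n$ and $\epsilon=1$. In both cases the claimed bound follows. The live addresses are non-random, so the covered optimal policy does not depend on the data.

**The corollary.** Take $D=M=\epsilon=1$ and $C=4$, and let both $u$ and $\theta$ range over $\mathbb N$ in the threshold signals. This fixes a reward class of pseudo-dimension at most four. Given $n$, apply the argument above to the subfamily $\theta\le N$, with $N\ge\max\{64,e^n\}$. Then $nq\epsilon^2=n/2\le\tau$, so the suboptimality is at least $1/8$. ∎

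## Appendix C. Proofs of Section 5

**Proof of Theorem 5.1.** Work on the event of Proposition A.3. The left side of (5) is non-negative, so $\mathcal L_h(T_hv,v)\le\mathcal L_h(g,v)+\beta/2$ for every $g\in\mathcal F_h$. Thus $Q^\pi\in\mathcal F(\pi)$, and $\underline V(\pi)\le V^\pi$, for every $\pi\in\Pi$.

Now take $f\in\mathcal F(\pi)$ and write $v_{h+1}=f_{h+1}(\cdot,\pi_{h+1})$. Since $T_hv_{h+1}\in\mathcal F_h$, the definition of $\mathcal F(\pi)$ and (5) give
$$
\mathbb E_{\bar\mu}\big[(f_h-T_hv_{h+1})^2\big]\le3\beta/n.
$$
Telescoping along a trajectory of $\pi$ and applying (1),
$$
V^\pi-f_1(x_1,\pi_1)=\sum_h\mathbb E_\pi[T_hv_{h+1}-f_h]\le H(3C\beta/n)^{\frac1{2\rho}}.
$$
Take the supremum over $f\in\mathcal F(\pi)$ and use $V^{\hat\pi}\ge\underline V(\hat\pi)\ge\underline V(\pi)$. ∎

**Proof of Corollary 5.2.** Take $\delta=1/n$ and $\Gamma=K^H$. Since $n\ge H$, we have $\beta\lesssim H^2d\Psi$. The failure event adds at most $H/n$ to the expected suboptimality, which is dominated by the claimed rate. The lower bound is Theorem 4.1(i). ∎

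## Appendix D. Proof of Theorem 6.1

Apply Proposition A.3 to every prefix of the log, with failure probability $\delta/n$. As in Appendix C, $Q^*$ is then always feasible.

Let $f^t$ be the function chosen in episode $t$, and set $e_h^t=f_h^t-T_h\max_af_{h+1}^t(\cdot,a)$. Then $|e_h^t|\le H$ and $\sum_{k<t}\mathbb E_{\mu_k}(e_h^t)^2\le3\beta$. Optimism and telescoping give
$$
V^*-V^{\mu_t}\le\sum_h\mathbb E_{\mu_t}e_h^t.
$$

We finish with the potential argument of Xie et al. (2023). Fix $h$. Let $p_t\le\Gamma$ be the density of $d_h^{\mu_t}$ with respect to $\nu_h$, and put $S_t=\sum_{k<t}p_k$. Pointwise,
$$
\sum_tp_t\mathbf 1\{S_t<\Gamma\}\le2\Gamma,\qquad\sum_t\frac{p_t^2}{S_t}\mathbf 1\{S_t\ge\Gamma\}\le2\Gamma\log n.
$$
The second bound uses $x\le2\log(1+x)$ on $[0,1]$ and telescopes. By the Cauchy–Schwarz inequality,
$$
\sum_t\mathbb E_{\mu_t}|e_h^t|\le2\Gamma H+\sqrt{2\Gamma\log n}\,\Big(\sum_t\int S_t\,(e_h^t)^2\,d\nu_h\Big)^{1/2}\le2\Gamma H+\sqrt{6\Gamma n\beta\log n}.
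$$
Summing over $h$ proves the theorem when $\Gamma\le n$. When $\Gamma>n$, the trivial regret bound $Hn$ suffices. ∎
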